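\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\En}{\mathcal{E}}
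\newcommand{\Pub}{\mathrm{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Initial-Value Exposure of Nonexpansive Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An eavesdropper who records $N$ noisy output trajectories of an observable linear system learns the whole initial state as $N\to\infty$. This paper asks how much of it can be learned for finite $N$. We consider time-invariant systems with $\|\Ab\|\le1$, $m$ sensors, and i.i.d.\ Gaussian process noise at every node. The exposed dimension is the least codimension of a subspace along which the initial value is differentially private. We study its worst case over the network size, the output matrix, the horizon and the level of sensor noise. For normal state matrices with spectrum in a prescribed compact set, we prove that this worst case is given exactly by a minimax problem for Blaschke products. Next, let $\gamma$ be $N$ times an explicit factor fixed by the process noise and the privacy parameters. The worst case is $m\lceil\gamma\rceil$ for doubly stochastic networks, normal or not. If all self-weights are at least $\alpha<1$, it is $m$ times the least positive integer $k$ with $k(1+k\alpha)\ge(1-\alpha)\gamma$. For symmetric state matrices it is $m\,[\pi^{-2}\log^2(16\gamma)+o(\log\gamma)]$. Finally, bounds of the same three orders hold for the number of individual nodes that lose their privacy, whichever other nodes have published their initial values.
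\end{abstract}

\section{Introduction}

In distributed averaging, load sharing and opinion pooling, the data of the participants enter the computation as the initial state of a network. A few nodes or aggregates are monitored, and anyone with access to these readings may try to infer the data. The standard protection is noise. Its effect has been measured by differential privacy \cite{Dwork,Huang,LeNy,Kawano} and by the error covariance of the best estimator \cite{Mo}.

Wang, Manchester, Trumpf and Shi \cite{WMTS} studied a noisy linear system that is run $N$ times from the same initial state. They introduced differential initial-value privacy for finite $N$, and intrinsic initial-value privacy for infinite $N$. The latter is equivalent to unobservability. They also showed that some node stays intrinsically private, whichever $l$ nodes publish their initial values, exactly when $l\le n-\rank(\Ob_{ob})-1$. Here $n$ is the number of nodes and $\Ob_{ob}$ is the observability matrix.

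Both notions declare that an observable network with one accurate sensor is not private. Differential privacy fails because the measured quantity is revealed, and intrinsic privacy fails because of observability. Neither verdict says whether the eavesdropper has learned one initial value or a million. This suggests the following question.
\begin{quote}
How many initial values can $N$ trajectories of $m$ sensors reveal, if the network may be arbitrarily large, the trajectories arbitrarily long, and the sensors arbitrarily accurate?
\end{quote}

In this paper, we answer the question for time-invariant systems with $\|\Ab\|\le1$ and i.i.d.\ Gaussian process noise at every node. We count both exposed directions and exposed nodes. The answers depend on $N$ through a normalized number of trajectories $\gamma$, which is proportional to $N$. Our contributions are as follows.
\begin{itemize}
\item For normal state matrices with spectrum in a given compact subset of the closed unit disc, the largest number of exposed directions is determined exactly by a scalar minimax problem (Theorem~\ref{thm:normal}). The extremal points of that problem are the eigenvalues of a least private system, and its Lagrange multipliers give the sensor.
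\item For networks we obtain three sharp laws. The largest number of exposed directions is of order $m\gamma$ for doubly stochastic weights, $m\sqrt\gamma$ if the self-weights are also at least a fixed $\alpha\in(0,1)$, and $m\log^2\gamma$ for symmetric weights. The first two are given in closed form and do not require normality (Theorem~\ref{thm:directed}). The third is governed by rational approximation of $|x|$ (Theorem~\ref{thm:undirected}).
\item The number of exposed nodes obeys bounds of the same orders for every public disclosure set (Theorem~\ref{thm:nodes}). The bound is exact over the class $\|\Ab-\alpha\Ib\|\le1-\alpha$, which allows signed weights. It is sharp to leading order for symmetric weights.
\end{itemize}

Section~2 states the problem and discusses earlier work. Section~3 treats systems with a prescribed spectrum, Section~4 treats networks, and Section~5 concludes. The proofs are collected in the Appendix.

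\medskip\noindent{\bf Notations.}
Norms are Euclidean or spectral, $\log$ is the natural logarithm, $^*$ is the conjugate transpose, and $\eb_i$ is the $i$-th unit vector. The eigenvalues of a positive semidefinite $n\times n$ matrix are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_j=0$ for $j>n$. The open unit disc is $\DD$, and $\mathcal{Q}$ is the upper tail function of the standard normal distribution.

\section{Problem Statement}

\subsection{Exposed Directions and Exposed Nodes}

Consider the system
\begin{equation}\label{eq:sys}
\xb_{t+1}=\Ab\xb_t+\nu_t,\qquad \yb_t=\Cb\xb_t+\omega_t,
\end{equation}
with $\Ab\in\R^{n\times n}$ and $\Cb\in\R^{m\times n}$. Throughout, the noises $\nu_t\sim\mathcal N(0,\sigma_\nu^2\Ib)$ and $\omega_t\sim\mathcal N(0,\sigma_\omega^2\Ib)$ are all independent, and $\sigma_\nu,\sigma_\omega>0$. Stacking $\yb_0,\dots,\yb_T$ gives
\[
\mathbf Y_T=\Ob_T\xb_0+\Hb_T\mathbf V_T+\mathbf W_T ,
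\]
where $\Ob_T=[\Cb;\Cb\Ab;\dots;\Cb\Ab^T]$, the vectors $\mathbf V_T$ and $\mathbf W_T$ stack the two noises, and $\Hb_T$ is the block Toeplitz matrix from process noise to output. The eavesdropper knows the model and observes $\mathcal M^N(\xb_0)$, which consists of $N$ independent copies of $\mathbf Y_T$ with the same $\xb_0$.

Fix $\epsilon>0$, $0<\delta<1/2$ and $d>0$. Call $\eta\in\R^n$ \emph{concealed} if
\[
\mathbb P\big(\mathcal M^N(\xb_0)\in R\big)\le e^\epsilon\,\mathbb P\big(\mathcal M^N(\xb_0+\eta)\in R\big)+\delta
\]
for all $\xb_0$ and all measurable sets $R$.

\begin{definition}
The \emph{exposed dimension} $r_N$ is the least codimension of a subspace of $\R^n$ in which every vector of norm at most $d$ is concealed.
\end{definition}

\begin{definition}
Let $\Pub\subset\{1,\dots,n\}$ be a set of nodes with public initial values. A node $i\notin\Pub$ is \emph{deniable} with respect to $\Pub$ if some concealed $\eta$ has $\eta_i=d$ and $\eta_j=0$ for all $j\in\Pub$. Otherwise it is \emph{exposed}. The \emph{$N$-trajectory privacy index} $I_N$ is the largest $l$ such that every $\Pub$ of size $l$ leaves a deniable node, with $I_N=-1$ if there is no such $l$.
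\end{definition}

Differential initial-value privacy in the sense of \cite{WMTS} is the statement $r_N=0$. Let $\mu>0$ be the unique solution of
\begin{equation}\label{eq:mu}
\mathcal Q(\epsilon/\mu-\mu/2)-e^\epsilon\mathcal Q(\epsilon/\mu+\mu/2)=\delta ,
\end{equation}
and put
\[
\gamma=\frac{Nd^2}{\mu^2\sigma_\nu^2},\qquad
\tau=\frac{\sigma_\nu^2}{\sigma_\omega^2},\qquad
\Jb=\Ob_T^\top\big(\Hb_T\Hb_T^\top+\tau^{-1}\Ib\big)^{-1}\Ob_T .
\]
Thus $\Jb/\sigma_\nu^2$ is the Fisher information about $\xb_0$ in one trajectory.

\begin{proposition}\label{prop:basic}
A vector $\eta$ is concealed if and only if $\gamma\,\eta^\top\Jb\eta\le d^2$. Hence $r_N$ is the number of eigenvalues of $\Jb$ greater than $1/\gamma$. For a fixed system with $T\ge n-1$ and all sufficiently large $N$, we have $r_N=\rank(\Ob_{ob})$ and $I_N=n-\rank(\Ob_{ob})-1$.
\end{proposition}

So $r_N$ connects the two privacy notions of \cite{WMTS}. For a class $\mathcal A$ of real square matrices, let $\bar r_N(\mathcal A)$ be the supremum of $r_N$ over all sizes $n$, all $\Ab\in\mathcal A$, all $\Cb\in\R^{m\times n}$, all $T$ and all $\sigma_\omega>0$. The parameters $m,N,d,\epsilon,\delta,\sigma_\nu$, and hence $\gamma$, are held fixed.

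\subsection{An Illustrative Example}

\noindent{\bf Example 1.} Let $\Cb=\eb_1^\top$ and let $T,\tau\to\infty$. The limits below follow from Lemma~\ref{lem:energy}(c) in the Appendix.
\begin{itemize}
\item[(a)] On the directed ring $x_{i,t+1}=x_{i+1,t}+\nu_{i,t}$, the value at distance $k$ from the sensor arrives with $k$ noise samples added to it. The eigenvalues of $\Jb$ tend to $\infty,1,\frac12,\dots,\frac1{n-1}$. Exposing three directions requires $\gamma>2$.
\item[(b)] Take the undirected path on three nodes, with no self-loops and with edge weights given by $a_{12}^2=1-1/\sqrt2$ and $a_{23}^2=1/\sqrt2$. Again $\|\Ab\|=1$. The eigenvalues of $\Jb$ tend to $\infty$, $\sqrt2-1$ and $(\sqrt2-1)/2$. Exposing three directions requires $\gamma>2+2\sqrt2$.
\end{itemize}
Both networks turn out to be extremal. With one sensor, no matrix of any size with $\|\Ab\|\le1$ exposes three directions for $\gamma\le2$, and no symmetric one does so for $\gamma\le2+2\sqrt2$. The gap then widens quickly. For $k+1$ directions, the first threshold is $k$ and the second is asymptotic to $e^{\pi\sqrt k}/16$. \hfill$\blacksquare$

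\subsection{Related Works}

The differential privacy conditions of \cite{WMTS,Kawano} bound the largest eigenvalue of an information matrix. Since $\lambda_1(\Jb)\ge\tau\|\Cb\|^2$, in our setting they can only be met with enough sensor noise. Our question concerns the remaining eigenvalues.

Without process noise, the information matrix is a multiple of the observability Gramian, whose eigenvalue decay is well studied. Penzl \cite{Penzl} and Beckermann and Townsend \cite{BT} bound it through rational approximation. Pasqualetti, Zampieri and Bullo \cite{PZB} obtain exponential bounds for networks from eigenvalues that stay away from the unit circle. Olshevsky \cite{Olshevsky} treats symmetric matrices with spectrum in $[-1,1]$, for horizons up to nearly $(n/m)^2$. All such bounds scale with $\|\Cb\|^2/\sigma_\omega^2$.

With process noise, $\Jb$ solves a Riccati recursion. Decay bounds for Riccati solutions appear in \cite{BB,MS}. Opmeer \cite{Opmeer} and Stillfjord \cite{Stillfjord} prove bounds of the form $Me^{-c\sqrt k}$ for analytic semigroups, with system-dependent constants. For symmetric continuous-time dynamics, the Riccati solution is a low-rank update of a matrix square root, which is controlled by rational approximation \cite{BCKS,SDA}. Root-exponential decay is therefore a known phenomenon. To our knowledge, what is new here is the exact worst case for every $k$ and every spectral set, its independence of the sensor gain and the horizon, the law for networks with self-weights, and the consequences for privacy.

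Our upper bounds use the Takenaka--Malmquist basis, which Massoudi, Opmeer and Reis \cite{MOR} used to analyze ADI-type iterations for Riccati equations. Extremal Blaschke products also describe the $n$-widths of classes of analytic functions \cite{FM}. The extremality of the ring in Example~1(a) is akin to the delay-line bound of Ganguli, Huh and Sompolinsky \cite{GHS} on the memory of a noisy network.

\section{Exposure of Systems with a Prescribed Spectrum}

For $k\ge1$, let $\mathcal P_k$ be the set of real monic polynomials $q(s)=\prod_{j=1}^k(s-b_j)$ with all $b_j\in\DD$. For $q\in\mathcal P_k$ and $a\in\DD$, define
\begin{equation}\label{eq:F}
B_q(a)=\prod_{j=1}^k\frac{a-b_j}{1-\bar b_ja},\qquad
F_q(a)=\frac{(1-|a|^2)\,|B_q(a)|^2}{1-|B_q(a)|^2}.
\end{equation}
The function $F_q$ extends continuously to $\overline\DD$; see Appendix~\ref{app:normal}. Let $\Omega\subset\overline\DD$ be nonempty, compact and closed under complex conjugation. Put
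\[
\Lambda_k(\Omega)=\inf_{q\in\mathcal P_k}\ \max_{a\in\Omega}F_q(a).
\]
The choice $q(s)=s^k$ shows that $\Lambda_k(\Omega)\le1/k$. Let $\mathcal A(\Omega)$ be the class of real normal matrices with spectrum in $\Omega$.

\begin{theorem}\label{thm:normal}
Let $k,m\ge1$.
\begin{itemize}
\item[(i)] If $\Ab\in\mathcal A(\Omega)$, then $\lambda_{km+1}(\Jb)\le\Lambda_k(\Omega)$ for all $\Cb$, $T$ and $\tau$.
\item[(ii)] If $\Lambda_k(\Omega)>0$, there is a pair $(\Ab,\Cb)$ with $\Ab\in\mathcal A(\Omega)$ and $n\le2(k+1)m$ for which $\lambda_{km+1}(\Jb),\dots,\lambda_{km+m}(\Jb)$ all tend to $\Lambda_k(\Omega)$ as $T,\tau\to\infty$.
\end{itemize}
Consequently,
\begin{equation}\label{eq:exact}
\bar r_N\big(\mathcal A(\Omega)\big)=m\cdot\min\{k\ge1:\ \gamma\Lambda_k(\Omega)\le1\}.
\end{equation}
\end{theorem}

\begin{remark}
The proof of (i) exhibits a subspace of codimension at most $km$ along which a change of $\xb_0$ is cancelled at all sensors, exactly and for all time, by a small change of the process noise. This is why the horizon and the sensor accuracy drop out. As a design rule, $\sigma_\nu^2\ge Nd^2\Lambda_k(\Omega)/\mu^2$ is necessary and sufficient to guarantee $r_N\le km$ throughout the class.
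\end{remark}

\section{Exposure of Networked Linear Systems}

\subsection{Directed networks}

For $0\le\alpha<1$, let $\mathcal A_\alpha$ be the class of real square matrices with $\|\Ab-\alpha\Ib\|\le1-\alpha$. A doubly stochastic matrix has norm one. So $\mathcal A_\alpha$ contains the class $\mathcal D_\alpha$ of doubly stochastic matrices whose diagonal entries are all at least $\alpha$. These are the usual weights for average consensus on directed graphs, and they need not be normal.

\begin{theorem}\label{thm:directed}
Let $p_k=k(1+k\alpha)/(1-\alpha)$.
\begin{itemize}
\item[(i)] If $\Ab\in\mathcal A_\alpha$, then $\lambda_{km+1}(\Jb)\le1/p_k$ for all $k\ge1$ and all $\Cb$, $T$ and $\tau$.
\item[(ii)] For the ring $(\Ab\xb)_i=\alpha x_i+(1-\alpha)x_{i+1}$, with indices modulo $n$ and $\Cb=\eb_1^\top$,
\[
\lim_{n\to\infty}\ \lim_{T,\tau\to\infty}\lambda_{k+1}(\Jb)=1/p_k\qquad\text{for every }k\ge1 .
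\]
\end{itemize}
Consequently,
\[
\bar r_N(\mathcal A_\alpha)=\bar r_N(\mathcal D_\alpha)=
\begin{cases}
m\lceil\gamma\rceil,&\alpha=0,\\[1mm]
m\left\lceil\dfrac{\sqrt{1+4\alpha(1-\alpha)\gamma}-1}{2\alpha}\right\rceil,&0<\alpha<1 .
\end{cases}
\]
\end{theorem}

Thus a long ring is the least private network for all $k$ at once. Any fixed positive self-weight turns linear growth in $N$ into square-root growth.

\subsection{Undirected networks}

The symmetric matrices with $\|\Ab\|\le1$ form the class $\mathcal A([-1,1])$. Let $E_k$ be the least uniform error on $[-1,1]$ in approximating $|x|$ by a real rational function whose numerator and denominator have degree at most $k$. Stahl \cite{Stahl} proved that
\begin{equation}\label{eq:stahl}
\lim_{k\to\infty}e^{\pi\sqrt k}E_k=8 .
\end{equation}

\begin{theorem}\label{thm:undirected}
For every $k\ge1$,
\[
2E_{k+1}\le\Lambda_k([-1,1])\le2E_{k-1}.
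\]
For $m=1$, the extremal pair in Theorem~\ref{thm:normal}(ii) can be taken to be a path on $k+1$ nodes with positive edge weights, real self-weights, and the sensor at one end. Moreover, $\Lambda_k([-1,1])\sim16\,e^{-\pi\sqrt k}$, and as $\gamma\to\infty$,
\[
\frac1m\,\bar r_N\big(\mathcal A([-1,1])\big)=\frac{\log^2(16\gamma)}{\pi^2}+o(\log\gamma).
\]
\end{theorem}

\begin{remark}
Let $\beta=\sqrt2-1$ and $q(s)=s^2-\beta$. For real $a$ we get $F_q(a)=(a^2-\beta)^2/(2\beta(1+a^2))$. This is convex in $a^2$ and equals $\beta/2$ at $a=0,\pm1$. Together with Example~1(b), this gives $\Lambda_2([-1,1])=(\sqrt2-1)/2$.
\end{remark}

\begin{remark}
If $\Db\Ab\Db^{-1}$ lies in one of the above classes, the eigenvalue bounds hold for $\Ab$ with an extra factor $\|\Db\|^2\|\Db^{-1}\|^2$. This follows by changing variables in \eqref{eq:var} below. For example, let every node average its neighbors in an undirected graph with no isolated nodes. Then the $\log^2$ upper bound holds with $\gamma$ multiplied by the ratio of the largest degree to the smallest.
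\end{remark}

\subsection{Individual nodes under public disclosure}

Publishing some initial values helps the eavesdropper to infer others. The next result limits the number of further nodes that can be lost, regardless of how many are published. Put $p_0=0$. For $k\ge1$, let $p_k$ be as in Theorem~\ref{thm:directed} for the class $\mathcal A_\alpha$, and let $p_k=1/\Lambda_k(\Omega)\in(0,\infty]$ for the class $\mathcal A(\Omega)$. In both cases $p_k\ge k$, so there is a largest integer $\ell^\star\ge1$ with
\begin{equation}\label{eq:ell}
\frac1{\ell^\star}\sum_{j=0}^{\ell^\star-1}p_{\lfloor j/m\rfloor}<\gamma .
\end{equation}

\begin{theorem}\label{thm:nodes}
Let $\Ab$ belong to $\mathcal A_\alpha$ or to $\mathcal A(\Omega)$, and let $\Cb$, $T$ and $\sigma_\omega$ be arbitrary. For every $\Pub$, at most $\ell^\star$ nodes outside $\Pub$ are exposed. Hence
\[
I_N\ge n-\ell^\star-1 .
\]
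\begin{itemize}
\item[(i)] For $\mathcal A_\alpha$, some system has exactly $\ell^\star$ exposed nodes with $\Pub=\emptyset$, and has $I_N=n-\ell^\star-1$. As $\gamma\to\infty$, we have $\ell^\star\sim2m\gamma$ if $\alpha=0$, and $\ell^\star\sim m\sqrt{3(1-\alpha)\gamma/\alpha}$ if $\alpha>0$.
\item[(ii)] For $\mathcal A([-1,1])$, both $\ell^\star$ and the largest possible number of exposed nodes are asymptotic to $m\pi^{-2}\log^2\gamma$.
\end{itemize}
\end{theorem}

\begin{remark}
The norm condition cannot be replaced by stability. Consider the nilpotent chain $x_{i,t+1}=\beta x_{i+1,t}+\nu_{i,t}$ with $\beta>1$, $x_{n+1,t}=0$ and $\Cb=\eb_1^\top$. By Lemma~\ref{lem:energy}(c), $\lambda_{k+1}(\Jb)$ tends to $(\sum_{j=1}^k\beta^{-2j})^{-1}>\beta^2-1$ for $1\le k<n$. An accurate sensor therefore exposes all $n$ nodes once $\gamma(\beta^2-1)\ge1$.
\end{remark}

\begin{remark}
Unlike the results of \cite{WMTS}, the sublinear laws do not extend to time-varying networks. Let node~$1$ be measured, and let it average with node $t+2$ at step $t$ while all other nodes keep their values. Every state matrix is symmetric and lies in $\mathcal D_{1/2}$. Yet $2y_{t+1}-y_t$ is an unbiased estimate of $x_{t+2,0}$ with variance $(t+4)\sigma_\nu^2+5\sigma_\omega^2$. For large $n$, $T$ and $\tau$, at least $\gamma-4$ nodes are exposed.
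\end{remark}

\section{Conclusions}

In a nonexpansive time-invariant network, Gaussian process noise at every node limits the number of initial values that $N$ trajectories can reveal. The limit does not depend on the size of the network, the length of the trajectories or the quality of the sensors. We determined the worst-case exposed dimension for normal matrices with any prescribed spectral set, and for consensus networks with any prescribed lower bound on the self-weights.

Two questions about individual nodes remain open. The extremal system in Theorem~\ref{thm:nodes}(i) may have negative weights, and we do not know whether matrices in $\mathcal D_\alpha$ with $\alpha>0$ can expose order $m\sqrt\gamma$ nodes. For symmetric weights, we have determined the largest number of exposed nodes only to leading order.

\appendix

\section{Proof of Proposition \ref{prop:basic}}

The laws of $\mathcal M^N(\xb_0)$ and $\mathcal M^N(\xb_0+\eta)$ are Gaussian with a common covariance. Their squared Mahalanobis distance is $N\eta^\top\Jb\eta/\sigma_\nu^2$. By \cite[Theorem~8]{BW}, two such laws at distance $\mu'>0$ satisfy the $(\epsilon,\delta)$ inequality exactly when the left side of \eqref{eq:mu}, evaluated at $\mu'$, is at most $\delta$. That expression increases strictly from $0$ to $1$, since its derivative is the standard normal density at $\epsilon/\mu'-\mu'/2$. So the condition is $\mu'\le\mu$, which is the first claim. The second claim follows from the Courant--Fischer theorem.

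If $T\ge n-1$, then $\ker\Jb=\ker\Ob_{ob}$, so $r_N=\rank(\Ob_{ob})$ for large $N$. For each of the finitely many pairs $(i,\Pub)$, the form $\eta^\top\Jb\eta$ attains its minimum on $\{\eta:\eta_i=d,\ \eta_j=0\text{ for }j\in\Pub\}$. For large $N$, node $i$ is therefore deniable exactly when this minimum is zero. This is intrinsic privacy of node $i$ in the sense of \cite{WMTS}, and \cite[Proposition~2]{WMTS} gives the value of $I_N$. \qed

\section{Proof of Theorem \ref{thm:normal}}\label{app:normal}

We work in $\CC^n$, which does not change the eigenvalues of $\Jb$. Minimizing $\|\ub\|^2+\tau\|\Ob_T\eta+\Hb_T\ub\|^2$ over $\ub$ gives $\eta^*\Jb\eta$. Equivalently,
\begin{equation}\label{eq:var}
\eta^*\Jb\eta=\min_{\zb:\ \zb_0=\eta}\ \sum_{t=0}^{T-1}\|\zb_{t+1}-\Ab\zb_t\|^2+\tau\sum_{t=0}^T\|\Cb\zb_t\|^2 .
\end{equation}
Hence $\Jb$ is nondecreasing in $T$ and in $\tau$, and the limits $\lambda_j^\infty=\lim_{T,\tau\to\infty}\lambda_j(\Jb)\in[0,\infty]$ exist. Call a sequence $(\zb_t)_{t\ge0}$ \emph{silent} if $\Cb\zb_t=0$ for all $t$. Define the energy
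\[
\En(\eta)=\inf\Big\{\sum_{t\ge0}\|\zb_{t+1}-\Ab\zb_t\|^2:\ \zb\text{ silent},\ \zb_0=\eta\Big\},
\]
which is infinite if $\Cb\eta\ne0$. It is invariant under unitary changes of coordinates and additive over direct sums of systems.

\begin{lemma}\label{lem:energy}
\begin{itemize}
\item[(a)] If $\En(\eta)\le\Lambda\|\eta\|^2$ on a subspace of codimension at most $l$, then $\lambda_{l+1}(\Jb)\le\Lambda$.
\item[(b)] If $\En(\eta)\ge\Lambda\|\eta\|^2$ on a subspace of dimension $l$, then $\lambda_l^\infty\ge\Lambda$.
\item[(c)] Let $\Cb=\eb_1^\top$ and $\Ab=\left[\begin{smallmatrix}\ast&\fb^\top\\ \ast&\Ab'\end{smallmatrix}\right]$ with $\Ab'$ Schur stable. Then $\lambda_1^\infty=\infty$ and $\lambda_{k+1}^\infty=\lambda_k(\Jb')$, where $\Jb'$ is the unique positive semidefinite solution of
\begin{equation}\label{eq:ric}
\Jb'=\fb\fb^\top+\Ab'^\top\Jb'(\Ib+\Jb')^{-1}\Ab' .
\end{equation}
Moreover, $(\Ib+\Jb')^{-1}\Ab'$ is Schur stable.
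\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:var}, $\eta^*\Jb\eta\le\En(\eta)$. This gives (a).

For (b), suppose $\lambda_l^\infty<\Lambda$. For $T=\tau=j$, the subspace contains a unit vector $\eta$ with $\eta^*\Jb\eta\le\lambda_l^\infty$. Let $\zb^{(j)}$ be the corresponding minimizer in \eqref{eq:var}. Its residuals $\zb^{(j)}_{t+1}-\Ab\zb^{(j)}_t$ are uniformly bounded, so $\zb^{(j)}_t$ is bounded in $j$ for each $t$. A diagonal subsequence converges for every $t$. The limit is silent, starts at a unit vector of the subspace, and has energy at most $\lambda_l^\infty<\Lambda$. This is a contradiction.

For (c), a silent sequence has the form $[0;\zb'_t]$, with energy $\sum_t(|\fb^\top\zb'_t|^2+\|\zb'_{t+1}-\Ab'\zb'_t\|^2)$. Minimizing it is a stabilizable and detectable linear-quadratic problem. Standard theory \cite{AM} gives $\En([0;\eta'])=\eta'^*\Jb'\eta'$, together with uniqueness and stability. Apply (a) to the span of the eigenvectors of $\Jb'$ with index at least $k$. Apply (b) to the span of $\eb_1$ and the first $k$ eigenvectors. Finally, $\lambda_1(\Jb)\ge\tau$.
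\end{proof}

The transform of a sequence $(f_t)_{t\ge0}$ is $\hat f(s)=\sum_tf_ts^{-t-1}$. For $q\in\mathcal P_k$, let $\mathcal S_q$ be the space of functions $\phi/q$, where $\phi$ is a complex polynomial of degree less than $k$. By Parseval's identity, the $\ell^2$ norm of a sequence with transform in $\mathcal S_q$ is the normalized $L^2$ norm of the transform on the unit circle. The Takenaka--Malmquist functions
\[
v_j(s)=\frac{\sqrt{1-|b_j|^2}}{s-b_j}\prod_{l>j}\frac{1-\bar b_ls}{s-b_l},\qquad j=1,\dots,k,
\]
form an orthonormal basis of $\mathcal S_q$. Since $|1-\bar ba|^2-|a-b|^2=(1-|a|^2)(1-|b|^2)$, the sum $(1-|a|^2)\sum_j|v_j(a)|^2$ telescopes to $|B_q(a)|^{-2}-1$. Thus
\begin{equation}\label{eq:sum}
\frac1{F_q(a)}=\sum_{j=1}^k|v_j(a)|^2=\sum_{j=1}^k\frac{1-|b_j|^2}{|a-b_j|^2}\prod_{l>j}\left|\frac{1-\bar b_la}{a-b_l}\right|^2 .
\end{equation}
With $q^\#(s)=s^kq(1/s)$ we have $B_q=q/q^\#$, and so
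\begin{equation}\label{eq:K}
F_q(a)=\frac{|q(a)|^2}{K_q(a)},\qquad K_q(a)=\frac{q^\#(a)q^\#(\bar a)-q(a)q(\bar a)}{1-a\bar a}=\sum_{j=1}^k|(qv_j)(a)|^2 .
\end{equation}
The numerator of $K_q$ vanishes when $\bar a$ is replaced by $1/a$. Hence $K_q$ is a polynomial in $a$, $\bar a$ and the coefficients of $q$. It is positive, because the $qv_j$ span all polynomials of degree less than $k$. Therefore $F_q(a)$ is smooth in $(q,a)\in\mathcal P_k\times\CC$, where $\mathcal P_k$ is viewed as an open subset of $\R^k$.

\begin{lemma}\label{lem:upper}
Let $\Ab$ be any real square matrix, and let $q\in\mathcal P_k$ have no zero in its spectrum. If $\Pi=\sum_jv_j(\Ab)v_j(\Ab)^*\succeq p\Ib$ with $p>0$, then $\lambda_{km+1}(\Jb)\le1/p$.
\end{lemma}

\begin{proof}
Given $\eta$, put $\wb_j=-v_j(\Ab)^*\Pi^{-1}\eta$, and let $\ub$ be the sequence with $\hat\ub=\sum_jv_j\wb_j$. Then
\[
\sum_jv_j(\Ab)\wb_j=-\eta,\qquad \sum_t\|\ub_t\|^2=\sum_j\|\wb_j\|^2=\eta^*\Pi^{-1}\eta\le\|\eta\|^2/p .
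\]
The solution of $\zb_{t+1}=\Ab\zb_t+\ub_t$ with $\zb_0=\eta$ has transform
\[
\hat\zb(s)=(s\Ib-\Ab)^{-1}(\eta+\hat\ub(s))=\sum_j(s\Ib-\Ab)^{-1}\big(v_j(s)\Ib-v_j(\Ab)\big)\wb_j .
\]
Write $v_j=\phi_j/q$. Then
\[
\frac{v_j(s)-v_j(a)}{s-a}=\frac1{q(s)q(a)}\cdot\frac{\phi_j(s)q(a)-\phi_j(a)q(s)}{s-a},
\]
and the last fraction is a polynomial in $(s,a)$ of degree less than $k$ in $s$. So every entry of $\hat\zb$ lies in $\mathcal S_q$. The linear map $\eta\mapsto\Cb\hat\zb$ therefore has rank at most $km$. On its kernel, $\zb$ is silent and $\En(\eta)\le\|\eta\|^2/p$. Now apply Lemma~\ref{lem:energy}(a).
\end{proof}

\noindent\emph{Proof of (i).}
For normal $\Ab$, \eqref{eq:sum} shows that the eigenvalues of $\Pi$ are the numbers $1/F_q(a)$, where $a$ runs over the spectrum of $\Ab$. So $\lambda_{km+1}(\Jb)\le\max_\Omega F_q$ whenever $q$ has no zero in that spectrum. Such $q$ are dense in $\mathcal P_k$, and $\max_\Omega F_q$ is continuous in $q$. This proves (i).

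\medskip\noindent\emph{Proof of (ii).} Write $\Lambda=\Lambda_k(\Omega)>0$.

\medskip\noindent{\bf Step 1: the infimum is attained.}
Take a minimizing sequence whose zeros converge to $b_1,\dots,b_k\in\overline\DD$. This multiset is closed under conjugation. Let $q_0$ be the product of $s-b_j$ over the limits that lie in $\DD$. For $a\in\Omega\setminus\{b_1,\dots,b_k\}$, the right side of \eqref{eq:sum} converges along the sequence. A limit zero on the unit circle contributes a vanishing term and factors of modulus one. Hence $1/F_{q_0}(a)\ge1/\Lambda$ for these $a$, where the left side is read as $0$ if $q_0=1$.

Choose $0<\rho<1$ with $(1+\rho)/(1-\rho)\ge1/\Lambda$. Form $q\in\mathcal P_k$ by multiplying $q_0$ by $s-\rho b_j$ for each $j$ with $|b_j|=1$. All factors in the products in \eqref{eq:sum} are at least one on $\overline\DD$. Therefore $1/F_q\ge1/F_{q_0}$ on $\overline\DD$, and $1/F_q(b_j)\ge(1-\rho^2)/(1-\rho)^2\ge1/\Lambda$ when $|b_j|=1$. Also $F_q(b_j)=0$ when $|b_j|<1$. So $\max_\Omega F_q=\Lambda$. Fix this $q$.

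\medskip\noindent{\bf Step 2: the optimality condition.}
Let $\Res_q[f]$ denote the sum of the residues of $f$ at the zeros of $q$. Let $h=\phi/q\in\mathcal S_q$ with $\phi$ real. We claim that for $a\in\overline\DD$ with $q(a)\ne0$,
\begin{equation}\label{eq:grad}
\frac{\mathrm d}{\mathrm d\theta}F_{q+\theta\phi}(a)\Big|_{\theta=0}
=-\frac{2F_q(a)^2}{|B_q(a)|^2}\,\re\Res_q\left[\frac{h(s)}{(s-a)(1-\bar as)}\right].
\end{equation}
Both sides are continuous in $a$, so we may assume $0<|a|<1$. The derivative of $\log|B_{q+\theta\phi}(a)|^2$ at $\theta=0$ is $2\re[h(a)-h(1/a)]=2\re[h(a)-h(1/\bar a)]$. By \eqref{eq:F}, the left side of \eqref{eq:grad} equals
\[
\frac{2F_q(a)^2}{|B_q(a)|^2}\,\re\frac{h(a)-h(1/\bar a)}{1-|a|^2}.
\]
The last fraction is the sum of the residues at $a$ and $1/\bar a$ of the function in brackets in \eqref{eq:grad}. That function is $O(s^{-3})$ at infinity, so its residues sum to zero. This proves the claim.

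The origin lies in the convex hull of the gradients $\nabla_qF_q(a)$, taken over the compact set $\{a\in\Omega:F_q(a)=\Lambda\}$. Otherwise a separating hyperplane would give a direction in which $\max_\Omega F_q$ decreases. By Carath\'eodory's theorem, $k+1$ points suffice. Since $F_q(\bar a)=F_q(a)$ on $\mathcal P_k$, we may split the weight of each point equally with its conjugate.

Absorb the positive factor in \eqref{eq:grad} into the weights. We obtain distinct points $a_1,\dots,a_{n_0}\in\Omega$ with $F_q(a_i)=\Lambda$, and numbers $c_i>0$, such that the function
\begin{equation}\label{eq:Phi}
\Phi(s)=\sum_{i=1}^{n_0}\frac{c_i^2}{(s-a_i)(1-\bar a_is)}
\end{equation}
satisfies $\re\Res_q[h\Phi]=0$ for all real $h\in\mathcal S_q$. The set of points is closed under conjugation, and conjugate points have equal $c_i$. We have $n_0\le2(k+1)$, and $n_0\le k+1$ if $\Omega\subset\R$.

Since $\Lambda>0$, no $a_i$ is a zero of $q$, so $\Phi$ is holomorphic at the zeros of $q$. The functions $\Phi$, $h$ and $q$ have real coefficients, so $\Res_q[h\Phi]$ is real and hence zero. By linearity it is zero for all $h\in\mathcal S_q$. Taking $h=(s-b_j)^{-r}$, with $r$ up to the multiplicity of $b_j$, we conclude that
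\begin{equation}\label{eq:vanish}
\Phi\text{ vanishes at every zero of }q\text{, to at least the same order.}
\end{equation}

\medskip\noindent{\bf Step 3: the extremal system.}
Let $\Ab=\diag(a_i)$, $\cb=[c_1;\dots;c_{n_0}]$ and $\Cb=\cb^\top$. For $h\in\mathcal S_q$, define
\[
\zb_t=\Res_q\big[s^th(s)(s\Ib-\Ab)^{-1}(\Ib-s\Ab^*)^{-1}\cb\big].
\]
Then $\Cb\zb_t=\Res_q[s^th\Phi]=0$ by \eqref{eq:vanish}, so $\zb$ is silent. Its residuals $\ub_t=\zb_{t+1}-\Ab\zb_t$ satisfy
\begin{equation}\label{eq:EL}
\ub_t=\Res_q\big[s^th(s)(\Ib-s\Ab^*)^{-1}\cb\big],\qquad
\ub_{t-1}-\Ab^*\ub_t=\Res_q[s^{t-1}h]\,\cb\quad(t\ge1).
\end{equation}
If $\psi$ is holomorphic at the zeros of $q$, the transform of the sequence $\Res_q[s^th\psi]$ is the sum of the principal parts of $h\psi$ at these zeros, and so lies in $\mathcal S_q$. Thus all entries of $\hat\zb$ and $\hat\ub$ lie in $\mathcal S_q$. In particular, both sequences decay geometrically.

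We first show that $\zb$ has minimal energy. Let $\zb+\Delta$ be another silent sequence of finite energy, with $\Delta_0=0$. Since $\|\Ab\|\le1$, we have $\|\Delta_t\|=O(t)$. By \eqref{eq:EL} and $\cb^\top\Delta_t=0$,
\[
\sum_{t=0}^L\ub_t^*(\Delta_{t+1}-\Ab\Delta_t)
=\ub_L^*\Delta_{L+1}+\sum_{t=1}^L(\ub_{t-1}-\Ab^*\ub_t)^*\Delta_t
=\ub_L^*\Delta_{L+1}\longrightarrow0 .
\]
The residuals of $\zb$ and of $\Delta$ are therefore orthogonal, and $\En(\zb_0)=\sum_t\|\ub_t\|^2$.

If $\zb_0=0$, it follows that $\ub=0$. By \eqref{eq:EL}, all the numbers $\Res_q[s^th]$ then vanish. They are the Laurent coefficients of $h$ at infinity, so $h=0$. Hence the vectors $\zb_0$ form a $k$-dimensional subspace of $\ker\Cb$.

Next, the $i$-th entries satisfy $(s-a_i)\hat z_i(s)=z_{i,0}+\hat u_i(s)$, and $\hat z_i$ has no pole at $a_i$. So $z_{i,0}=-\hat u_i(a_i)$. Expand $\hat u_i$ in the basis $(v_j)$. The Cauchy--Schwarz inequality and \eqref{eq:sum} give
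\[
|z_{i,0}|^2\le\frac1{F_q(a_i)}\sum_t|u_{i,t}|^2=\frac1\Lambda\sum_t|u_{i,t}|^2 .
\]
Summing over $i$ yields $\En(\zb_0)\ge\Lambda\|\zb_0\|^2$. Since $\En=\infty$ outside $\ker\Cb$, adjoining $\cb$ gives a subspace of dimension $k+1$ on which $\En(\eta)\ge\Lambda\|\eta\|^2$.

Finally, $(\Ab,\Cb)$ is unitarily equivalent to a real pair. Each pair of nonreal points $a_i,\bar a_i$ becomes the block $\left[\begin{smallmatrix}\re a_i&-\operatorname{Im}a_i\\ \operatorname{Im}a_i&\re a_i\end{smallmatrix}\right]$, with output entries $[\sqrt2c_i,\ 0]$. For the direct sum of $m$ copies of the real pair, Lemma~\ref{lem:energy}(b) gives $\lambda^\infty_{km+m}\ge\Lambda$. Together with (i), this proves (ii).

\medskip\noindent\emph{Proof of \eqref{eq:exact}.}
Let $k^\star$ be the minimum in \eqref{eq:exact}. Part (i) and Proposition~\ref{prop:basic} give $r_N\le mk^\star$. If $k^\star\ge2$, then $\Lambda_{k^\star-1}(\Omega)>1/\gamma$, and (ii) gives a system with $r_N=mk^\star$ for large $T$ and $\tau$. If $k^\star=1$, any $\Cb$ of rank $m$ gives $r_N=m$ for large $\tau$, because $\Jb\succeq\tau\Cb^\top\Cb$. \qed

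\section{Proof of Theorem \ref{thm:directed}}

\emph{Proof of (i).}
Choose the zeros
\[
b_j=\frac{j\alpha}{1+(j-1)\alpha}\in[0,1),\qquad j=1,\dots,k .
\]
Matrices with no eigenvalue among them are dense in the ball $\|\Ab-\alpha\Ib\|\le1-\alpha$, and $\Jb$ is continuous in $\Ab$. So we may assume that $\Ab$ is such a matrix. Let $\Pi_j$ be the matrix of Lemma~\ref{lem:upper} for the zeros $b_1,\dots,b_j$, and let $\Pi_0=0$. By the definition of the basis,
\begin{equation}\label{eq:rec}
(\Ab-b_j\Ib)\Pi_j(\Ab-b_j\Ib)^\top=(1-b_j^2)\Ib+(\Ib-b_j\Ab)\Pi_{j-1}(\Ib-b_j\Ab)^\top .
\end{equation}
Put $\theta_j=\dfrac{j(1+(2j-1)\alpha)}{(1-\alpha)(1+(j-1)\alpha)}>0$. Direct substitution gives
\[
p_j-p_{j-1}b_j^2=\theta_j,\qquad b_j(p_j-p_{j-1})=\alpha\theta_j,\qquad 1-b_j^2+p_{j-1}-p_jb_j^2=(1-2\alpha)\theta_j .
\]
Comparing the coefficients of $\Ab\Ab^\top$, $\Ab+\Ab^\top$ and $\Ib$, we obtain
\begin{multline*}
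(1-b_j^2)\Ib+p_{j-1}(\Ib-b_j\Ab)(\Ib-b_j\Ab)^\top-p_j(\Ab-b_j\Ib)(\Ab-b_j\Ib)^\top\\
=\theta_j\big[(1-\alpha)^2\Ib-(\Ab-\alpha\Ib)(\Ab-\alpha\Ib)^\top\big]\succeq0 .
\end{multline*}
By \eqref{eq:rec}, $\Pi_{j-1}\succeq p_{j-1}\Ib$ therefore implies $\Pi_j\succeq p_j\Ib$. Since $p_0=0$, induction gives $\Pi_k\succeq p_k\Ib$. Lemma~\ref{lem:upper} proves (i).

\medskip\noindent\emph{Proof of (ii).}
Apply Lemma~\ref{lem:energy}(c). Here $\fb=(1-\alpha)\eb_1$ and $\Ab'=\alpha\Ib+(1-\alpha)\mathbf S$, where $\mathbf S$ is the upper shift matrix of size $n-1$. For $\alpha=0$, the matrix $\Jb'=\diag(1,\frac12,\dots,\frac1{n-1})$ solves \eqref{eq:ric}, which proves the claim.

Let $\alpha>0$, and put $\Xb=\Ib+\Jb'$ and $\Mb=\Xb^{-1}\Ab'$. Equation \eqref{eq:ric} reads $\Xb+\Ab'^\top\Xb^{-1}\Ab'=\Ib+\Ab'^\top\Ab'+\fb\fb^\top$. For $|s|=1$, this gives the classical return difference identity
\[
(s\Ib-\Mb)^*\Xb(s\Ib-\Mb)=(s\Ib-\Ab')^*(s\Ib-\Ab')+\fb\fb^\top .
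\]
The $j$-th entry of $\fb^\top(s\Ib-\Ab')^{-1}$ is $\big(\frac{1-\alpha}{s-\alpha}\big)^j$. Taking determinants, we get
\[
|\det(s\Ib-\Mb)|^2\det\Xb=|\det(s\Ib-\Ab')|^2\sum_{j=0}^{n-1}\left|\frac{1-\alpha}{s-\alpha}\right|^{2j}.
\]
Since $|s-\alpha|^2-(1-\alpha)^2=\alpha|s-1|^2$, the sum increases to $|s-\alpha|^2/(\alpha|s-1|^2)$ as $n\to\infty$. The mean of $\log|s-b|$ over the unit circle is zero for $|b|\le1$, and $\Mb$ and $\Ab'$ are Schur stable. Taking logarithms, averaging, and using monotone convergence, we find
\[
\sum_{k\ge1}\log\big(1+\lambda_k(\Jb')\big)=\log\det\Xb\longrightarrow\log\frac1\alpha\qquad(n\to\infty).
\]
On the other hand,
\[
\prod_{k\ge1}\Big(1+\frac1{p_k}\Big)=\prod_{k\ge1}\frac{(k+1)(1+(k-1)\alpha)}{k(1+k\alpha)}=\lim_{L\to\infty}\frac{L+1}{1+L\alpha}=\frac1\alpha .
\]
By (i), $\lambda_k(\Jb')=\lambda_{k+1}^\infty\le1/p_k$. So the differences $\log(1+1/p_k)-\log(1+\lambda_k(\Jb'))$ are nonnegative, and their sum tends to zero. Each of them therefore tends to zero, which proves (ii).

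The direct sum of $m$ rings lies in $\mathcal D_\alpha$. As in the proof of \eqref{eq:exact}, both suprema equal $m\min\{k\ge1:p_k\ge\gamma\}$. Solving for $k$ gives the stated formula. \qed

\section{Proof of Theorem \ref{thm:undirected}}

Write $\Lambda_k=\Lambda_k([-1,1])$. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. Best real rational approximants of given degree on an interval exist and are unique \cite{Cheney}, so those of an even function on $[-1,1]$ are even. The substitution $x^2=1-\xi^2$ then shows that $E_k$ is also the least error in approximating $\sqrt{1-\xi^2}$ on $[-1,1]$ with degree at most $k$.

Let $\xi(s)=2s/(1+s^2)$. This map is injective on $\DD$ and maps $[-1,1]$ increasingly onto itself. For $a\in[-1,1]$ we have $\sqrt{1-\xi(a)^2}=(1-a^2)/(1+a^2)$. For $q\in\mathcal P_k$ and real $a$, consider
\[
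\frac{1-a^2}{1+a^2}\cdot\frac{1+B_q(a)^2}{1-B_q(a)^2}=\frac{q^\#(a)^2+q(a)^2}{(1+a^2)K_q(a)} .
\]
By \eqref{eq:K}, this is a rational function of degree at most $2k$. It is invariant under $a\mapsto1/a$, because $B_q(1/a)=1/B_q(a)$. So it equals $R_q(\xi(a))$ for a real rational function $R_q$ of degree at most $k$. By \eqref{eq:F},
\begin{equation}\label{eq:err}
R_q(\xi(a))-\sqrt{1-\xi(a)^2}=\frac{2F_q(a)}{1+a^2},\qquad -1\le a\le1 .
\end{equation}

\medskip\noindent\emph{Lower bound.}
For $q\in\mathcal P_k$, put $\tilde q(s)=sq(s)$. By \eqref{eq:F}, $F_{\tilde q}(a)\le a^2F_q(a)$ on $[-1,1]$. Since $2a^2\le1+a^2$, the error \eqref{eq:err} of $R_{\tilde q}$ lies between $0$ and $\max_{[-1,1]}F_q$. Subtracting a constant from $R_{\tilde q}$ halves this bound. Hence $2E_{k+1}\le\Lambda_k$. In particular, $\Lambda_k>0$.

\medskip\noindent\emph{Upper bound.}
Take the minimizer $q$ and the points $a_1<\dots<a_{n_0}$ from Appendix~\ref{app:normal}, where $n_0\le k+1$. The function \eqref{eq:Phi} can be written as
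\[
\Phi(s)=\frac2{1+s^2}\sum_{i=1}^{n_0}\frac{c_i^2/(1+a_i^2)}{\xi(s)-\xi(a_i)} .
\]
As a function of $\xi$, the sum has positive residues. It therefore has exactly $n_0-1$ zeros, all simple, one between each two consecutive poles. So the zeros of $\Phi$ in $\DD$ are simple, with one in each interval $(a_i,a_{i+1})$ and no others. By \eqref{eq:vanish} they include the $k$ zeros of $q$. Hence $n_0=k+1$ and, after reordering,
\[
a_1<b_1<a_2<\dots<b_k<a_{k+1}.
\]
By \eqref{eq:err}, the function $R_q(\xi)-\Lambda_k/2-\sqrt{1-\xi^2}$ is at least $\Lambda_k/2$ at each $\xi(a_i)$, and equals $-\Lambda_k/2$ at each $\xi(b_j)$.

We now use de la Vall\'ee Poussin's argument. Suppose that $R$ has degree at most $k-1$ and approximates $\sqrt{1-\xi^2}$ with error less than $\Lambda_k/2$. Then $R_q-\Lambda_k/2-R$ is continuous on $[-1,1]$ and alternates strictly in sign at these $2k+1$ points. It has at least $2k$ zeros and degree at most $2k-1$, which is impossible. Hence $\Lambda_k\le2E_{k-1}$.

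\medskip\noindent\emph{The path and the asymptotics.}
The extremal matrix $\diag(a_i)$ has $k+1$ distinct real eigenvalues, and all $c_i$ are nonzero. So $\cb,\Ab\cb,\dots,\Ab^k\cb$ are linearly independent. In the orthonormal basis obtained from them by the Gram--Schmidt process, $\Ab$ is symmetric and tridiagonal with positive off-diagonal entries, and $\Cb$ is a multiple of $\eb_1^\top$.

The two bounds and \eqref{eq:stahl} give $\Lambda_k\sim16e^{-\pi\sqrt k}$. For large $\gamma$, the minimum $k^\star$ in \eqref{eq:exact} satisfies $\Lambda_{k^\star}\le1/\gamma<\Lambda_{k^\star-1}$, and it tends to infinity with $\gamma$. Therefore $\pi\sqrt{k^\star}=\log(16\gamma)+o(1)$. Squaring gives the last claim. \qed

\section{Proof of Theorem \ref{thm:nodes}}

Let $S$ be the set of nodes exposed with respect to $\Pub$, and suppose $\ell=|S|\ge1$. Let $\Jb_S$ be the corresponding principal submatrix of $\Jb$. Any $\eta$ supported on $S$ vanishes on $\Pub$. By Proposition~\ref{prop:basic} and homogeneity, it satisfies $\gamma\,\eta^\top\Jb\eta>\eta_i^2$ whenever $\eta_i\ne0$. Hence $\Jb_S$ is positive definite. The minimum of $\eta^\top\Jb_S\eta$ subject to $\eta_i=1$ is $1/(\Jb_S^{-1})_{ii}$, so $(\Jb_S^{-1})_{ii}<\gamma$ for all $i\in S$. Cauchy interlacing and Theorems~\ref{thm:normal} and~\ref{thm:directed} now give
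\[
\gamma\ell>\tr\Jb_S^{-1}\ge\sum_{j=1}^\ell\frac1{\lambda_j(\Jb)}\ge\sum_{j=0}^{\ell-1}p_{\lfloor j/m\rfloor}.
\]
Thus $\ell\le\ell^\star$. If $n>\ell^\star$, any $\Pub$ of size $n-\ell^\star-1$ leaves $\ell^\star+1$ nodes, and one of them is deniable. If $n\le\ell^\star$, the bound on $I_N$ is trivial.

\medskip\noindent\emph{Proof of (i).}
Take the direct sum of $m$ rings. By Theorem~\ref{thm:directed}(ii), the bound $\lambda_m(\Jb)\ge\tau$, and the strict inequality \eqref{eq:ell}, we can choose the ring length, $T$ and $\tau$ so that
\[
\frac1{\ell^\star}\sum_{j=1}^{\ell^\star}\frac1{\lambda_j(\Jb)}<\gamma .
\]
An orthogonal change of coordinates preserves $\mathcal A_\alpha$. By the Schur--Horn theorem \cite{HJ}, every real symmetric matrix is orthogonally similar to one with constant diagonal. So we may choose coordinates in which $\Jb=\diag(\Jb_1,\Jb_2)$, where $\Jb_1$ carries the $\ell^\star$ largest eigenvalues and $\Jb_1^{-1}$ has constant diagonal. This constant is less than $\gamma$.

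If $i\le\ell^\star$ and $\eta_i=d$, then $\eta^\top\Jb\eta\ge d^2/(\Jb_1^{-1})_{ii}>d^2/\gamma$. So the first $\ell^\star$ nodes are exposed for $\Pub=\emptyset$, and none of them is deniable for any other $\Pub$. For $n-\ell^\star\le l\le n$, some set $\Pub$ of size $l$ contains all the other nodes. Hence $I_N=n-\ell^\star-1$.

The average in \eqref{eq:ell} is nondecreasing in the number of terms. With $km$ terms it equals
\[
\frac1k\sum_{j=0}^{k-1}p_j=\frac{(k-1)\big(3+(2k-1)\alpha\big)}{6(1-\alpha)} .
\]
This gives the asymptotics of $\ell^\star$.

\medskip\noindent\emph{Proof of (ii).}
The sequence $p_k$ is nondecreasing, since $F_{\tilde q}\le F_q$ on $[-1,1]$ for $\tilde q(s)=sq(s)$. With $k=\lfloor\ell^\star/m\rfloor$, inequality \eqref{eq:ell} therefore gives $p_{k-1}<k\gamma$. By Theorem~\ref{thm:undirected}, $\pi\sqrt k\le\log\gamma+\log k+O(1)$. Hence $\ell^\star\le(1+o(1))\,m\pi^{-2}\log^2\gamma$.

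Conversely, let $k^\star\ge2$ be the minimum in \eqref{eq:exact}, and take $m$ copies of the extremal path on $k^\star$ nodes. The smallest eigenvalue of $\Jb$ tends to $\Lambda_{k^\star-1}([-1,1])>1/\gamma$. For large $T$ and $\tau$, all $mk^\star$ nodes are then exposed. Since $k^\star\sim\pi^{-2}\log^2\gamma$, this proves (ii). \qed

\end{document}
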